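# A short proof of universal consistency for binary prediction with side information only

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ottucsák and Györfi showed that an exponentially weighted average of pattern-matching predictors, which sees a stationary ergodic binary sequence only through a known memoryless channel, attains the Bayes loss almost surely. We give a short proof that quotes only Birkhoff's ergodic theorem and Lévy's martingale convergence theorem. One second-moment computation replaces both a strong law for conditionally mixing sequences and a law of the iterated logarithm, and Breiman's ergodic theorem is not needed. The mixing hypothesis of the original theorem turns out to be superfluous, for convex losses and for classification.**

## I. Introduction

We consider the prediction of hidden bits $Y_1,Y_2,\dots$ from observed bits $X_1,X_2,\dots$, where $\{(X_t,Y_t)\}_{-\infty}^{\infty}$ is stationary and ergodic. At time $t$ a strategy $g$ outputs a real number $g_t$ that depends only on $X_1^{t-1}=(X_1,\dots,X_{t-1})$. Writing $\langle u_t\rangle_n=\frac1n\sum_{t=1}^n u_t$ for time averages, its *normalized cumulative loss* is

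$$L_n(g)=\langle \ell(g_t,Y_t)\rangle_n .$$

Here $\ell:\mathbb R\times\{0,1\}\to\mathbb R$ is convex in its first argument, hence continuous and bounded on bounded sets. We extend it affinely in its second argument:

$$\ell(a,u)=(1-u)\,\ell(a,0)+u\,\ell(a,1),\qquad u\in\mathbb R .$$

Put $m_t=\mathbf E\{Y_t\mid X_{-\infty}^{t-1}\}$. Then $\ell(a,m_t)$ is the conditional expected loss of the prediction $a$, and the target loss is

$$L^*=\mathbf E\,\ell(m_0,Y_0)=\mathbf E\,\ell(m_0,m_0). \tag{1}$$

*Definition 1:* A strategy $g$ is *universally consistent* for a class of processes if $L_n(g)\to L^*$ almost surely for every member of the class.

Ottucsák and Györfi [11] arrive at the target (1) from the premise that the conditional mean is the Bayes predictor. We use this premise in the form

$$\ell(m_0,m_0)=\min_{a}\ell(a,m_0)\qquad\text{a.s.} \tag{2}$$

It always holds for the squared loss, for example. In [11] the premise belongs to the setup and is not repeated in the theorem. Remark 1 shows that their form of it implies (2), and that the theorem is false without it.

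When the past bits are visible, the optimal almost sure loss was identified by Algoet [1]. Györfi, Lugosi and Morvai [7] and Györfi and Lugosi [6] attained it by mixing simple predictors. The noisy problem is due to Weissman and Merhav [13], [14]. They introduced an unbiased estimate of the loss and a conditional mixing condition, which appears in [11] as

$$\sum_{s\ge1}\sup_{t\ge1}\mathbf E\left|\mathbf P\{Y_{t+s}=y\mid Y_t=y,X_1^{t+s-1}\}-\mathbf P\{Y_{t+s}=y\mid X_1^{t+s-1}\}\right|<\infty \tag{3}$$

for $y=0,1$. Nobel [10] treated additive noise under squared loss. For general observations the Bayes predictor need not be almost surely optimal, and van Handel [12] gave ergodic conditions under which it is.

The main theorem of [11] says that, for a known memoryless channel, the scheme (5) below is universally consistent for the processes satisfying (3). We know of no later simplification of its proof. Besides the theorems of Birkhoff and Lévy, that proof imports four results:

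- a strong law under (3), from [14];
- an iterated logarithm bound for the estimated loss, from [13];
- Breiman's generalized ergodic theorem [2];
- a regret bound for countably many predictors, from [8].

Our proof imports none of them. The sequence $Y_t-m_t$ need not be a martingale difference sequence, which is the reason for (3). For a memoryless channel, however, it is the *difference of two* such sequences, with different filtrations. A single variance computation therefore replaces the first two results. Breiman's theorem is avoided by conditioning on the infinite past throughout and by noting that each elementary predictor has finitely many contexts. Of the regret bound we need only the linear part, which we prove in a few lines.

We quote two facts, both for a bounded measurable $F$ and $U_t=F(X_{-\infty}^t)$:

- *Birkhoff's theorem:* $\langle U_t\rangle_n\to\mathbf E U_0$ a.s. as $n\to\infty$.
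- *Lévy's theorem:* $\mathbf E\{U_0\mid X_{-k}^{-1}\}\to\mathbf E\{U_0\mid X_{-\infty}^{-1}\}$ a.s. as $k\to\infty$.

Section II proves the theorem without (3). Section III deduces the corresponding result for the $0$–$1$ loss and for all other bounded losses.

## II. Prediction through a memoryless channel: convex loss

Assume that, given the whole sequence $Y=Y_{-\infty}^{\infty}$, the $X_t$ are independent and

$$\mathbf P\{X_t=1\mid Y\}=p+(1-p-q)Y_t ,$$

where the crossover probabilities $p,q$ are known and $p+q<1$. Put

$$r(x)=\frac{x-p}{1-p-q},\qquad Z_t=r(X_t),\qquad I=[r(0),r(1)]\supseteq[0,1].$$

Then

$$\mathbf E\{Z_t\mid X_{-\infty}^{t-1},Y\}=Y_t,\qquad\text{and so}\qquad \mathbf E\{Z_t\mid X_{-\infty}^{t-1}\}=m_t . \tag{4}$$

We recall the scheme of [11]. For $k\ge1$, the elementary prediction $h_t^{(k)}\in I$ is the average of $Z_s$ over the times $k<s<t$ with $X_{s-k}^{s-1}=X_{t-k}^{t-1}$. It equals $r(0)$ if there is no such time. Its loss is estimated without bias by

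$$c_{t,k}=\ell(h_t^{(k)},Z_t)$$

(see Remark 2 for a misprint in the corresponding formula of [11]).

Fix positive numbers $\pi_k$ with sum $1$, and a positive nonincreasing sequence $\eta_t$ with $\eta_t\to0$ and $t\eta_t\to\infty$. This includes the choice $\eta_t=\mathrm{const}/\sqrt t$ analysed in [11]. With

$$w_{t,k}=\pi_k\exp\Big(-\eta_t\sum_{s=1}^{t-1}c_{s,k}\Big),\qquad W_t=\sum_{k\ge1}w_{t,k},\qquad v_{t,k}=\frac{w_{t,k}}{W_t},$$

the prediction is

$$g_t=\sum_{k\ge1}v_{t,k}\,h_t^{(k)}\in I . \tag{5}$$

**Theorem 1:** *Let $\{(X_t,Y_t)\}$ be stationary and ergodic, with $X$ obtained from $Y$ through the above channel, and let $\ell$ be convex in its first argument. Then the scheme (5) satisfies*

$$\limsup_{n\to\infty}L_n(g)\le L^*\qquad\text{a.s.}$$

*When the conditional mean is the Bayes predictor, as in (2), every bounded strategy $g'$ satisfies $\liminf_n L_n(g')\ge L^*$ a.s., and therefore*

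$$\lim_{n\to\infty}L_n(g)=L^*\qquad\text{a.s.}$$

The proof uses two lemmas. The first lets us exchange $Y_t$, $Z_t$ and $m_t$ in a time average.

**Lemma 1:** *Let $\phi_t(u)=A_tu+B_t$, where $A_t$ and $B_t$ are uniformly bounded measurable functions of $X_{-\infty}^{t-1}$. Then, almost surely,*

$$\langle\phi_t(Y_t)\rangle_n=\langle\phi_t(Z_t)\rangle_n+o(1)=\langle\phi_t(m_t)\rangle_n+o(1).$$

**Proof.** Consider either of the choices

$$D_t=A_t(Z_t-Y_t),\qquad \mathcal H_t=\sigma(X_{-\infty}^{t-1},Y),$$

$$D_t=A_t(Z_t-m_t),\qquad \mathcal H_t=\sigma(X_{-\infty}^{t-1}).$$

In both cases $D_1,\dots,D_{t-1}$ are $\mathcal H_t$-measurable, and $\mathbf E\{D_t\mid\mathcal H_t\}=0$ by (4). So the $D_t$ are orthogonal, and $\mathbf E\langle D_t\rangle_n^2\le b^2/n$, where $b$ bounds all $|D_t|$. Hence $\sum_j\langle D_t\rangle_{j^2}^2$ has finite expectation, and $\langle D_t\rangle_{j^2}\to0$ a.s. For $j^2\le n<(j+1)^2$ we have $|\langle D_t\rangle_n|\le|\langle D_t\rangle_{j^2}|+2b/j$, so $\langle D_t\rangle_n\to0$ a.s. □

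The first of these martingale difference sequences is that of Weissman and Merhav [13]. The second is that of Algoet [1], applied to the observed process. Closely related reductions to the observed process appear in [10] for squared loss and in [15] for filtering. The passage through the squares is Rajchman's [4, Section 5.1].

The second lemma is the standard potential argument for exponential weights [3], [8], [9]. It does not use convexity of the loss.

**Lemma 2:** *Put $\bar c_t=\sum_k v_{t,k}c_{t,k}$. There is a constant $C$ such that, for all $n$ and $k$,*

$$\langle\bar c_t\rangle_n\le\langle c_{t,k}\rangle_n+\frac{\ln(1/\pi_k)}{n\eta_{n+1}}+C\langle\eta_t\rangle_n .$$

**Proof.** The $c_{t,k}$ and $\eta_t$ are uniformly bounded, so Taylor's formula gives $e^{-\eta_tc_{t,k}}\le1-\eta_tc_{t,k}+C\eta_t^2$ for a constant $C$. By Jensen's inequality for the convex function $x^{\eta_t/\eta_{t+1}}$,

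$$W_{t+1}^{\eta_t/\eta_{t+1}}\le\sum_k\pi_ke^{-\eta_t\sum_{s=1}^{t}c_{s,k}}=W_t\sum_kv_{t,k}e^{-\eta_tc_{t,k}}\le W_t\,e^{-\eta_t\bar c_t+C\eta_t^2}.$$

Taking logarithms gives $\bar c_t\le\eta_t^{-1}\ln W_t-\eta_{t+1}^{-1}\ln W_{t+1}+C\eta_t$. Sum over $t\le n$, and use $W_1=1$ and $W_{n+1}\ge w_{n+1,k}$. □

**Proof of Theorem 1.** Let $\phi_t(u)=\sum_kv_{t,k}\,\ell(h_t^{(k)},u)$, so that $\phi_t(Z_t)=\bar c_t$. Convexity, Lemma 1 and Lemma 2 give in turn, almost surely,

$$L_n(g)\le\langle\phi_t(Y_t)\rangle_n=\langle\bar c_t\rangle_n+o(1)\le\langle\ell(h_t^{(k)},Z_t)\rangle_n+\frac{\ln(1/\pi_k)}{n\eta_{n+1}}+o(1), \tag{6}$$

where the $o(1)$ terms do not depend on $k$.

Fix $k$ and put $m_t^{(k)}=\mathbf E\{Z_t\mid X_{t-k}^{t-1}\}$. For each word $x\in\{0,1\}^k$ of positive probability, Birkhoff's theorem gives, as $t\to\infty$,

$$\frac{\sum_{k<s<t}Z_s\mathbf 1\{X_{s-k}^{s-1}=x\}}{\sum_{k<s<t}\mathbf 1\{X_{s-k}^{s-1}=x\}}\to\mathbf E\{Z_0\mid X_{-k}^{-1}=x\}\qquad\text{a.s.}$$

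There are finitely many such words, and almost surely no other word occurs. Hence $h_t^{(k)}-m_t^{(k)}\to0$ a.s. Since $\ell$ is uniformly continuous on $I\times I$, we may replace $h_t^{(k)}$ by $m_t^{(k)}$ in (6). As $n\eta_{n+1}\to\infty$, Birkhoff's theorem yields

$$\limsup_{n\to\infty}L_n(g)\le\mathbf E\,\ell(m_0^{(k)},Z_0)\qquad\text{a.s.}$$

Now let $k\to\infty$. By Lévy's theorem and (4), $m_0^{(k)}\to m_0$ a.s. By bounded convergence the right side tends to $\mathbf E\,\ell(m_0,Z_0)$, which equals $\mathbf E\,\ell(m_0,m_0)=L^*$ by (4). This proves the upper bound.

For the lower bound, apply Lemma 1 to $\phi_t=\ell(g'_t,\cdot)$, then (2) with stationarity, then Birkhoff's theorem:

$$L_n(g')=\langle\ell(g'_t,m_t)\rangle_n+o(1)\ge\langle\ell(m_t,m_t)\rangle_n+o(1)\to L^*\qquad\text{a.s.}\qquad\square$$

The following remarks compare Theorem 1 with the statement in [11]. They are not used in the proof.

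*Remark 1 (The Bayes premise):* The lower bound in [11] is derived from the premise that $\mathbf E\{Y_t\mid X_1^{t-1}\}$ minimizes the conditional expected loss for every $t$. By stationarity, each $\mathbf E\{Y_0\mid X_{-k}^{-1}\}$ then lies a.s. in the closed set $\{u:\ell(u,u)\le\ell(a,u)\text{ for all }a\}$. So does the limit $m_0$, which gives (2).

Convexity alone does not give convergence to $L^*$. Let the $Y_t$ be i.i.d. with mean $\theta$, so that (3) holds, and take $\pi_k=1/(k(k+1))$ and $\eta_t=\mathrm{const}/\sqrt t$. Since $h_t^{(n)}=r(0)$ for $t\le n$, the choice $k=n$ in (6) gives

$$\limsup_{n\to\infty}L_n(g)\le\ell(r(0),\theta)\qquad\text{a.s.} \tag{7}$$

For the loss $|a-y|$, with $\theta=1/4$ and $p=q=1/20$, the right side is $11/36$, while $L^*=3/8$ is larger. For such losses $L^*$ is not the Bayes loss. Theorem 2 below attains the true Bayes loss for them.

*Remark 2 (The estimated loss):* In [11] the coefficient of $\ell(\cdot,0)$ in the estimated loss is printed as $r(1-X_t)$. It agrees with our $1-Z_t$ when $p=q$. When $p\ne q$, the unbiasedness that is asserted and used there requires $1-Z_t$.

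The correction is necessary. In the setting of (7), take $\theta=1/2$, $p=0$, $q=1/3$ and $\ell(a,y)=(a-y)^2+2|a-y|$ for $y=0,1$. Then (2) holds and $L^*=5/4$. Using the printed coefficient amounts to running (5) with the convex loss $\ell'(a,y)=\ell(a,y)+\frac12\ell(a,0)$, which satisfies $\ell'(a,\frac12)\ge\ell'(0,\frac12)+\frac32a^2$. Lemma 1 and (7), applied to $\ell'$, force $\langle g_t^2\rangle_n\to0$. The average $\ell$-loss then tends to $\ell(0,\frac12)=3/2>L^*$.

*Remark 3 (The mixing condition):* Dropping (3) enlarges the class of processes. Let $Y$ be the alternating sequence with a uniformly random phase, and let $p,q>0$. For even $s$, the first conditional probability in (3) equals $1$ and the second has mean $1/2$, so the series diverges. Theorem 1 still applies.

## III. Prediction through a memoryless channel: zero-one and other bounded losses

Let $\mathcal A$ be any nonempty set of decisions, and let $\lambda:\mathcal A\times\{0,1\}\to[0,K]$ be any loss, extended affinely in its second argument. For a strategy $f$ with values in $\mathcal A$, put

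$$R_n(f)=\langle\lambda(f_t,Y_t)\rangle_n,\qquad\psi(u)=\inf_{a\in\mathcal A}\lambda(a,u),\qquad R^*=\mathbf E\,\psi(m_0).$$

Let $g$ be the scheme (5) for the squared loss. Choose $f_t$, as a function of $X_1^{t-1}$, so that

$$\lambda(f_t,g_t)\le\psi(g_t)+1/t . \tag{8}$$

For the $0$–$1$ loss we have $\psi(u)=\min(u,1-u)$, and the classifier $f_t=\mathbf 1\{g_t>1/2\}$ of [11] satisfies (8).

**Theorem 2:** *Let $\{(X_t,Y_t)\}$ be stationary and ergodic, with $X$ obtained from $Y$ through the channel of Section II. Then every strategy $f'$ satisfies $\liminf_nR_n(f')\ge R^*$ a.s., and the strategy (8) satisfies*

$$\lim_{n\to\infty}R_n(f)=R^*\qquad\text{a.s.}$$

As in [11], we first record a consequence of Theorem 1 and then use the plug-in comparison of [5, Theorem 2.2].

**Corollary 1:** *For the squared loss, $\langle(g_t-m_t)^2\rangle_n\to0$ a.s.*

**Proof.** Here $\ell(a,u)-\ell(u,u)=(a-u)^2$, so (2) holds. By Lemma 1, Theorem 1 and Birkhoff's theorem,

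$$\langle(g_t-m_t)^2\rangle_n=L_n(g)-\langle\ell(m_t,m_t)\rangle_n+o(1)\to0\qquad\text{a.s.}\qquad\square$$

**Proof of Theorem 2.** For any strategy $f'$, Lemma 1 and Birkhoff's theorem give

$$R_n(f')=\langle\lambda(f'_t,m_t)\rangle_n+o(1)\ge\langle\psi(m_t)\rangle_n+o(1)\to R^*\qquad\text{a.s.}$$

Each $\lambda(a,\cdot)$ is $K$-Lipschitz, and hence so is $\psi$. Thus (8) implies

$$0\le\lambda(f_t,m_t)-\psi(m_t)\le2K|g_t-m_t|+1/t .$$

By Corollary 1 and the Cauchy–Schwarz inequality, the time average of the right side tends to zero a.s. Therefore $R_n(f)\to R^*$ a.s. □

## References

[1] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40, 1994.

[2] L. Breiman. The individual ergodic theorem of information theory. *Annals of Mathematical Statistics*, 28:809–811, 1957. Correction, 31:809–810, 1960.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

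[4] K. L. Chung. *A Course in Probability Theory*, 2nd edition. Academic Press, 1974.

[5] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In M. Dror, P. L'Ecuyer, and F. Szidarovszky, editors, *Modelling Uncertainty*, pages 225–248. Kluwer, 2001.

[7] L. Györfi, G. Lugosi, and G. Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Transactions on Information Theory*, 45:2642–2650, 1999.

[8] L. Györfi and Gy. Ottucsák. Sequential prediction of unbounded stationary time series. *IEEE Transactions on Information Theory*, 53:1866–1872, 2007.

[9] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, 74:1228–1244, 2008.

[10] A. B. Nobel. On optimal sequential prediction for general processes. *IEEE Transactions on Information Theory*, 49:83–98, 2003.

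[11] Gy. Ottucsák and L. Györfi. Sequential prediction of binary sequence with side information only. In *Proc. IEEE International Symposium on Information Theory*, 2007.

[12] R. van Handel. Ergodicity, decisions, and partial information. In *Séminaire de Probabilités XLVI*. Springer, 2014. arXiv:1208.3213.

[13] T. Weissman and N. Merhav. Universal prediction of individual binary sequences in the presence of noise. *IEEE Transactions on Information Theory*, 47:2151–2173, 2001.

[14] T. Weissman and N. Merhav. Universal prediction of random binary sequences in a noisy environment. *Annals of Applied Probability*, 14:54–89, 2004.

[15] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Transactions on Information Theory*, 53:1253–1264, 2007.
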